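# The Curse of Multi-Agency Persists in Stationary Robust Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary robust mean-field games were proposed by Wang (2026a) as a tractable substitute for robust games with many players. The approximation guarantee rests on a hypothesis about nature's optimal behavior in the finite game. We show that this hypothesis can be neither bypassed by a better algorithm nor replaced by an effective exact criterion. Our games have two actions, population-independent $L_1$ uncertainty balls, and a unique mean-field equilibrium that is found by a contraction. First, computing an $N^{-c}$-Nash equilibrium of the $N$-player robust game is PSPACE-complete, even with linear congestion rewards and arbitrarily small $c>0$. Second, it is undecidable whether the Nash gap of the mean-field equilibrium vanishes as $N\to\infty$, even with fewer than 300 states. Third, for Lipschitz rewards, a constant-accuracy equilibrium requires $2^{\Omega(N)}$ reward queries. The last two results hold for every fixed discount factor and for arbitrarily small fixed radii.

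## 1 Introduction

Policies for multi-agent systems are usually computed in a model that is only approximately correct. Distributionally robust Markov games address this by letting each agent evaluate a policy under the worst transition model in an uncertainty set (Kardeş et al., 2011). Their joint state and action spaces, however, grow exponentially with the number $N$ of agents.

Mean-field games (MFGs) replace the other agents by a distribution. Wang (2026a) develops this idea for discounted robust games. That paper proves that a stationary robust mean-field equilibrium (MFE) exists, computes it under a contraction condition, and shows that it gives an $O(N^{-1/2})$-Nash equilibrium of the finite game. The last step assumes that nature's optimal play in the finite game reproduces the mean-field law.

The same paper shows that some such assumption is needed. In an example with unrestricted uncertainty, nature steers the population against one player and the MFE fails. This rules out one candidate solution. It leaves open that a corrected mean-field model, or another efficient algorithm, succeeds when the uncertainty is small and the interaction is simple. We therefore ask:

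*If the robust MFG is easy to solve, can one efficiently solve the $N$-player robust game, or at least recognize when the MFE solves it?*

Both answers are negative. We prove three lower bounds.

**PSPACE-completeness of $N$-player robust games.** Approximate equilibrium computation is PSPACE-complete for $L_1$ balls and linear congestion rewards. In our instances, no player's actions affect any other player, and the non-robust game is solvable in polynomial time. The hardness is therefore caused by robustness.

**Undecidability of the mean-field approximation.** No algorithm decides whether the MFE is an asymptotic Nash equilibrium. Moreover, every effectively verifiable sufficient condition misses games in which the $O(N^{-1/2})$ guarantee is true.

**An exponential bound at constant accuracy.** With the accuracy, discount factor, radius and Lipschitz constant all fixed, $2^{\Omega(N)}$ reward queries can be necessary. This bound is unconditional and tight up to the constant in the exponent.

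## 2 Related Work

**Mean-field games under model uncertainty.** Langner et al. (2024) treat finite horizons and also assume convergence of the finite-player worst-case kernels. Liang et al. (2026) include nature's effect on the population in the agent's problem and prove convergence results for that formulation. Delarue and Lavigne (2026) study entropy-based uncertainty. The observation that nature can steer the population belongs to this literature. We determine its computational consequences in the model of Wang (2026a).

**Complexity of robust and mean-field games.** The closest lower bounds we know are PPAD-hardness results. Yardim et al. (2024) prove them for non-robust MFGs without contraction, and McMahan et al. (2024) for robust zero-sum games. We obtain PSPACE-hardness even under contraction. Explicit rectangular robust MDPs can be approximated efficiently, whereas non-rectangular ones are NP-hard (Wiesemann et al., 2013). Our sets are rectangular and have the simplest standard form. Wang (2026b) removes the dependence on joint actions from the sample complexity of robust coarse correlated equilibria. That bound is linear in the number of joint states, which here is $|\mathcal S|^N$.

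**Sources of the techniques.** Stochastic satisfiability is due to Papadimitriou (1985), and its clause-counting version is studied by Condon et al. (1997). Papadimitriou and Tsitsiklis (1999) prove PSPACE-hardness of controlling many coupled chains. Their chains are individually specified, whereas our agents are identical and start independently. Madani et al. (2003) derive undecidability of planning from probabilistic automata. We also use Kiefer's (2018) idea of detecting one accepted word through a sum over all words, and the classical simulation of signed weights by probabilities (Turakainen, 1969). Lemma 1 is a routine mean-field estimate in the style of Gast et al. (2012).

## 3 Preliminaries

A robust MFG consists of finite sets $\mathcal S,\mathcal A$, a discount factor $\gamma\in(0,1)$, uncertainty sets $\mathfrak P(s,a,\mu)\subseteq\Delta(\mathcal S)$, and a reward $r(s,a,s',\mu)$. For a frozen population $\mu$, the robust value satisfies
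$$v_\mu(s)=\max_a\min_{p\in\mathfrak P(s,a,\mu)}\sum_{s'}p(s')\big[r(s,a,s',\mu)+\gamma v_\mu(s')\big].$$
An MFE $(\mu^\star,\pi^\star,p^\star)$ consists of a distribution, an optimal policy and a worst-case kernel at that distribution, with $\mu^\star$ invariant under $(\pi^\star,p^\star)$.

In the $N$-player game, initial states are independent with law $\mu^\star$. Player $i$ uses a policy $\pi^i:\mathcal S\to\Delta(\mathcal A)$, and rewards are evaluated at the empirical distribution $e(s^N)$. Nature observes the joint state and action and selects a product of admissible individual laws. Each player maximizes its own worst-case discounted reward. A profile is an $\varepsilon$-Nash equilibrium if no player gains more than $\varepsilon$ by changing its policy.

We use the numbering of assumptions in Wang (2026a):

- Assumptions 1 and 4 require nonempty, convex, compact, continuously varying uncertainty sets and bounded Lipschitz rewards.
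- Assumptions 2 and 3 require the worst-case one-step laws of the finite game to converge to their mean-field counterparts, without and with a rate.
- Assumption 5 concerns the kernel induced by the best response and the worst case at $\mu$. Its Dobrushin coefficient must be at most $\rho_{\rm mix}$, and it must be $L_K$-Lipschitz in $\mu$, with $\rho_{\rm mix}+L_K<1$.

Our lower bounds hold in a very restricted class.

**Definition 1.** A game is *passive* if $\mathcal A=\{0,1\}$, $|r|\le3$, $r$ is $2$-Lipschitz in $\mu$ for $\|\cdot\|_1$, and
$$\mathfrak P(s,a,\mu)=\mathfrak P(s):=\{p\in\Delta(\mathcal S):\|p-p_0(\cdot\mid s)\|_1\le2\sigma\}$$
for a nominal kernel $p_0$ and some $\sigma\in(0,\frac12]$. It has *congestion rewards* if
$$r(s,a,s',\mu)=R(s,a,s')-\lambda(s')\mu(s'),\qquad\lambda\ge0.$$

**Definition 2.** A passive game is *rigid* if there are a state $d$ and a kernel $p^\star$ such that:

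1. The reward depends on the action only at $d$. For every $\mu$, action $0$ is the unique optimal action there.
2. For every $\mu$ and $(s,a)$, the unique worst-case law is $p^\star(\cdot\mid s)$.
3. The Dobrushin coefficient of $p^\star$ is at most $1-\sigma$.

A rigid game satisfies Assumptions 1, 4 and 5, with $L_K=0$. Its MFE is unique apart from the irrelevant actions outside $d$, and $\mu^\star$ is the invariant law of $p^\star$.

By the finite-player dynamic programming lemma of Wang (2026a), player 1's payoff in a passive game is $\mathbb E\,u(s_0^N)$, where $u$ is the unique solution of
$$u(s^N)=\sum_a\pi^1(a\mid s^1)\min_{p^j\in\mathfrak P(s^j),\,j\le N}\ \mathbb E_{y^N\sim\otimes_jp^j}\big[r(s^1,a,y^1,e(s^N))+\gamma u(y^N)\big].\tag{1}$$
In a rigid game this payoff depends only on $x=\pi^1(1\mid d)$. Denote it by $J^N(x)$, and put
$$\operatorname{Gap}_N(x)=\max_{x'\in[0,1]}J^N(x')-J^N(x).$$
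A profile is an $\varepsilon$-Nash equilibrium exactly when every player's gap is at most $\varepsilon$. In particular, exact equilibria exist. The Nash gap of the MFE is $\operatorname{Gap}_N(0)$.

## 4 Hardness of Finite-Player Robust Games

Fix a rational $c\in(0,\frac12)$. The input is $N$ and a rigid game with rational data and congestion rewards, together with its MFE. The task is to output player 1's policy in some $N^{-c}$-Nash equilibrium.

**Theorem 1.**

(a) If $N$, $\lceil1/\sigma\rceil$ and $\lceil1/(1-\gamma)\rceil$ are given in unary, the task is PSPACE-hard and solvable in polynomial space.

(b) If $N$ is given in binary, it is PSPACE-hard for every fixed rational $\gamma\in(0,1)$ and $\sigma\in(0,\frac12]$.

In both settings it is also PSPACE-hard to decide whether the MFE profile is an $N^{-c}$-Nash equilibrium.

Thus, unless P = PSPACE, dropping Assumptions 2 and 3 rules out every efficient method with a polynomial approximation rate, whatever solution concept it uses internally.

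The proof, in Appendix B, uses the population as memory. By perturbing the other agents' transitions, nature stores bits in their distribution. Player 1's own transitions supply random challenges, and the congestion it later meets tests the stored answers. Nature thereby acts as the prover in an interactive proof. Each bit is encoded as a *difference between consecutive population distributions*. A frozen population has no such differences, so the computation is invisible to the MFG.

**Remark 1.** With radius zero, the players follow independent uncontrolled chains. The payoff is then linear in the policy, with coefficients obtained from a linear system on pairs of states. An exact equilibrium is computable in polynomial time.

## 5 Undecidability of the Mean-Field Approximation

One might instead look for a condition on the model that identifies exactly when the MFE can be trusted.

**Theorem 2.** Fix rational $\gamma\in(0,1)$ and $\sigma\in(0,\frac12]$. There is a computable family of rigid games, with fewer than 300 states and rational rewards affine in $\mu$, each satisfying exactly one of:

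(i) $\operatorname{Gap}_N(0)\le12\sqrt{|\mathcal S|}\,(1-\gamma)^{-2}N^{-1/2}$ for every $N$;

(ii) $\liminf_N\operatorname{Gap}_N(0)>0$.

The set of instances satisfying (i) is not recursively enumerable. In particular, the alternative is undecidable.

The proof is in Appendix C. Consider any sufficient condition for the asymptotic Nash property that has finite, algorithmically checkable certificates. The instances it covers are recursively enumerable, so it misses infinitely many games satisfying (i).

## 6 An Exponential Lower Bound at Constant Accuracy

We finally allow general Lipschitz rewards. An algorithm knows the uncertainty sets and the MFE, and may query $r$ exactly at arbitrary arguments.

**Theorem 3.** For every $\gamma\in(0,1)$ and $\sigma\in(0,\frac12]$ there are $\varepsilon,c'>0$ such that the following holds for all large $N$. Any randomized algorithm that finds an $\varepsilon$-Nash equilibrium with probability at least $2/3$ in every rigid $N$-player game with $|\mathcal S|\le N$ makes at least $e^{c'N}$ queries in the worst case.

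The proof is in Appendix D. Querying all empirical distributions takes $2|\mathcal S|^2\binom{N+|\mathcal S|-1}{N}=2^{O(N)}$ queries and determines the finite game. The exponent therefore has the optimal order.

## 7 Conclusion

A robust MFG can be trivial to solve while its finite-player game is PSPACE-hard, and the validity of the approximation is undecidable. The tractability result of Wang (2026a) therefore depends essentially on its one-step law hypothesis. Our theorems concern that paper's local stationary policies. We leave open whether Theorem 1 holds at constant accuracy, or with a single congestion coefficient for all states.

## A Preparatory Lemmas

### A.1 The large-population limit

Let $\mathcal K$ be the set of stochastic matrices with $K(y,\cdot)\in\mathfrak P(y)$ for all $y$. For a policy $\pi$ with $\pi(1\mid d)=x$, consider
$$U(s,\nu)=\sum_a\pi(a\mid s)\min_{p\in\mathfrak P(s),\,K\in\mathcal K}\sum_{s'}p(s')\big[r(s,a,s',\nu)+\gamma U(s',\nu K)\big].\tag{2}$$
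The right side is a $\gamma$-contraction. Stochastic matrices are nonexpansive in $\|\cdot\|_1$, so the solution is $\Lambda$-Lipschitz in $\nu$, with $\Lambda=2/(1-\gamma)$. Set $J^\infty(x)=\sum_s\mu^\star(s)U(s,\mu^\star)$.

**Lemma 1.** For every $x$,
$$|J^N(x)-J^\infty(x)|\le\eta_N:=6(1-\gamma)^{-2}\sqrt{|\mathcal S|/N}.$$

*Proof.* The empirical law of $N$ independent states has expected $L_1$ distance at most $\sqrt{|\mathcal S|/N}$ from its mean, since its coordinate variances sum to at most $1/N$.

Put $\tilde u(s^N)=U(s^1,e(s^N))$ and $\nu=e(s^N)$. Given laws $(p^j)$ in (1), average them over the agents in each state. By convexity, this gives $K\in\mathcal K$ such that the next empirical law has mean $\nu K$. Conversely, given $(p,K)$, take $p^1=p$ and $p^j=K(s^j,\cdot)$ for $j>1$. The mean is then within $2/N$ of $\nu K$.

Hence the operator in (1) moves $\tilde u$ by at most $3\gamma\Lambda\sqrt{|\mathcal S|/N}$, and $\|u-\tilde u\|_\infty$ is at most this quantity divided by $1-\gamma$. Replacing $e(s_0^N)$ by $\mu^\star$ adds at most $\Lambda\sqrt{|\mathcal S|/N}$. ∎

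### A.2 Networks

Write $\zeta=1-\sigma$, $\omega=\gamma\zeta$ and $\iota=1-2\sigma$.

A *network* is a state space containing a hub $\dagger$, a sink $\bot$ and a decoy $\top$. Each state has one of two types.

- A *chance state* $s$ has a law $P(\cdot\mid s)$ on $\mathcal S\setminus\{\dagger,\top\}$. Its nominal law is $\zeta P(\cdot\mid s)+\sigma\delta_\top$. Its *canonical* law is $\zeta P(\cdot\mid s)+\sigma\delta_\dagger$.
- A *switch* $s$ has distinct successors $s^\pm\notin\{\dagger,\top\}$. Its nominal law is uniform on them. Its canonical laws are indexed by a *control* $u\in[-1,1]$:
$$\sigma\delta_\dagger+\tfrac{\zeta+\sigma u}{2}\delta_{s^+}+\tfrac{\zeta-\sigma u}{2}\delta_{s^-}.$$

The three special states are chance states, and $P(\bot\mid\bot)=P(\bot\mid\top)=1$. All moves of chance states described below refer to $P$. Canonical laws belong to $\mathfrak P(s)$. We will use the identity
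$$\tfrac{\zeta+\sigma u}{2}-\iota\,\tfrac{\zeta-\sigma u}{2}=\sigma\zeta(1+u).\tag{3}$$

A *payload* is a function $r_0(s,a,s',\mu)$ that is bounded by $1$ in absolute value and $1$-Lipschitz in $\mu$. With $\theta=\sigma(1-\gamma)/4$, it defines a passive game with reward
$$r=\theta r_0+\mathbf 1_{\{s'=\top\}}-\mathbf 1_{\{s'=\dagger\}}(1+\mu(\dagger))+\chi\sigma\mu(\top).$$
If $r_0$ has congestion form with $\lambda(\bot)=\lambda(\top)=0$, we take $\chi=0$, so that $r$ also has congestion form. Otherwise we take $\chi=1$.

Let $W$ solve (2) with reward $r_0$, with $p$ and the rows of $K$ restricted to canonical laws. Let $\bar W_\mu$ solve the frozen Bellman equation with the same reward and restriction.

**Lemma 2.** We have
$$U(s,\nu)=\theta W(s,\nu)-\sigma\nu(\dagger)+\chi\sigma\nu(\top)-\frac{\sigma+\gamma\sigma^2}{1-\gamma}.\tag{4}$$
For each $\mu$, the difference $v_\mu-\theta\bar W_\mu$ is constant, and every frozen worst-case law is canonical.

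*Proof.* Call the right side of (4) $\bar U$. By substitution, it satisfies (2) when the minimum is restricted to canonical laws. We show that this restriction loses nothing.

**Step 1: reaching a canonical law.** Any $q\in\mathfrak P(s)$ can be made canonical by two kinds of moves: moving mass into $\dagger$, and moving mass out of $\top$. Indeed, the total deficit $\sum_y(p_0(y\mid s)-q(y))_+$ is at most $\sigma$.

At a chance state, the deficit outside $\top$ is consequently at most $q(\top)$. Fill it from $\top$, and send all surplus to $\dagger$. At a switch, choose $d_\pm\ge(\frac12-q(s^\pm))_+$ with $d_++d_-=\sigma$. Keep mass $\frac12-d_\pm$ on $s^\pm$ and send the rest to $\dagger$.

**Step 2: the player's law.** Since $|\theta(r_0+\gamma W)|\le\sigma/4$, the function $s'\mapsto r+\gamma\bar U$ has its strict minimum at $\dagger$ and its strict maximum at $\top$. Both moves applied to $p$ strictly decrease the objective. The same argument proves the claims about the frozen problem.

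**Step 3: the population's laws.** A move in a row of $K$ induces the same kind of move in $\nu K$. Moving mass $m$ changes $\theta W$ by at most $\sigma m/2$. Thus moving mass into $\dagger$ decreases $\bar U$. If $\chi=1$, so does moving mass out of $\top$.

If $\chi=0$, the payload does not decrease when population mass moves from a state other than $\dagger$ into $\bot$ or $\top$. A canonical matrix maps such a move to moves from states other than $\dagger$ into $\bot$. By value iteration, $W$ has the same monotonicity. Moving mass out of $\top$ therefore cannot increase $\bar U$. ∎

From now on all laws are canonical. We view $W$ as the value of a control problem in which nature chooses $(p_t,K_t)$ as functions of the player's history.

The *cost* of a state is minus the expected discounted payload up to the first arrival at $\dagger$. This arrival time is geometric with parameter $\sigma$ under every strategy. Each step along a path therefore discounts the cost by $\omega$.

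### A.3 The decision state

Each construction contains a switch $d$, entered only from $\dagger$, with $d^+=A$ and $d^-=B$. On canonical transitions from $d$, the payload is
$$\delta\,\mathbf 1_{\{(a,s')\in\{(1,A),(0,B)\}\}}$$
for some $\delta\in(0,1]$. The player is thus paid for guessing its next state. No other payload depends on the action.

**Lemma 3.**

(a) Suppose that $\gamma(\bar W_\mu(B)-\bar W_\mu(A))<-\delta$ for all $\mu$. Suppose also that every other switch has a unique frozen optimal control, independent of $\mu$. Then the game is rigid.

(b) In that case, let $\mathcal N$ be the set of distributions reachable from $\mu^\star$ by canonical matrices. Fix $x$ and $\delta'\in[0,\delta]$, and put $D(\nu)=\gamma(W(B,\nu)-W(A,\nu))$. Then
$$D\ge\delta'\text{ on }\mathcal N\ \Longrightarrow\ J^\infty(1)-J^\infty(x)\ge\theta\mu^\star(d)\sigma\delta'(1-x),$$
$$D\le-\delta'\text{ on }\mathcal N\ \Longrightarrow\ J^\infty(0)-J^\infty(x)\ge\theta\mu^\star(d)\sigma\delta'x.$$

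*Proof.* For continuation values $v$, put $D=\gamma(v_B-v_A)$. Action $a$ and control $u$ at $d$ have value
$$\sigma\gamma v_\dagger+\tfrac\zeta2(\delta+\gamma v_A+\gamma v_B)+\tfrac{\sigma u}2\big((2a-1)\delta-D\big).$$
After minimizing over $u$, the advantage of action $1$ over action $0$ is
$$\tfrac\sigma2\big(|D+\delta|-|D-\delta|\big)=\sigma\max\{-\delta,\min\{D,\delta\}\}.$$

If $D<-\delta$, then $u=-1$ is uniquely optimal for both actions, and action $0$ is strictly better. Every canonical row gives mass $\sigma$ to $\dagger$, so the Dobrushin coefficient is at most $1-\sigma$. With Lemma 2, this proves (a).

For (b), suppose that $D\ge\delta'$ on $\mathcal N$. The advantage is at least $\sigma\delta'$ for each fixed $K$, and hence also after minimizing over $K$. The Bellman operator $\mathcal T^1$ of the policy $x=1$ therefore satisfies
$$\mathcal T^1W\ge W+(1-x)\sigma\delta'\mathbf 1_{\{s=d\}}\quad\text{on }\mathcal S\times\mathcal N.$$
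The set $\mathcal N$ is invariant and $\mathcal T^1$ is monotone, so its fixed point is at least $\mathcal T^1W$ there. Now apply (4). The other case is symmetric. ∎

Put $\varepsilon_0=\theta\mu^\star(d)\sigma\delta/2$. By Lemmas 1 and 3,
$$\operatorname{Gap}_N(x)\ge\varepsilon_0-2\eta_N\quad\text{if}\quad
\begin{cases}x\le\frac12\text{ and }D\ge\delta\text{ on }\mathcal N,\text{ or}\\ x\ge\frac12\text{ and }D\le-\delta\text{ on }\mathcal N.\end{cases}\tag{5}$$

## B Proof of Theorem 1

### B.1 The source problem

Every language in PSPACE has a polynomial-time public-coin interactive proof with perfect completeness and soundness error at most $\frac12$ (Shamir, 1992). Encode the verifier's final test as a 3-CNF, with the auxiliary variables chosen last. Insert dummy variables so that random and chosen bits alternate. For a 3-CNF with $m$ clauses on $z\in\{\pm1\}^{2n}$, it is then PSPACE-hard to distinguish whether
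$$\mathbb E_{z_1}\max_{z_2}\cdots\mathbb E_{z_{2n-1}}\max_{z_{2n}}\#\{\text{satisfied clauses}\}$$
equals $m$ (YES) or is at most $m-\frac12$ (NO).

For each clause, with $\pm1$-valued literals $l_1,l_2,l_3$, and each of its seven satisfying sign patterns $\epsilon$, form the affine function
$$(\epsilon_1l_1+\epsilon_2l_2+\epsilon_3l_3-2)/3.$$
Call these forms $L_1,\dots,L_{7m}$, and put $F(z)=\frac1{7m}\sum_k(L_k(z))_+$.

The function $F$ is convex and $1$-Lipschitz for $\|\cdot\|_1$. On $\{\pm1\}^{2n}$ it equals the number of satisfied clauses divided by $21m$. Let $V=\mathbb E\max\cdots\mathbb E\max F$ and $\tau=\frac1{21}-\frac1{84m}$. Then
$$V-\tau=\tfrac1{84m}\ \text{ (YES)},\qquad V-\tau\le-\tfrac1{84m}\ \text{ (NO)}.\tag{6}$$

### B.2 The model

Set $T=2n+2$ and
$$\Gamma_0=\frac{\sigma^3(\omega\zeta)^{T+1}}{8n^2(n+1)},\qquad\alpha=\frac{(1-\gamma)^2\Gamma_0}{1008m},\qquad b=\frac{\sigma\zeta\alpha}{4n},\qquad\kappa=\frac{b\sigma\omega\zeta^T}{4n},$$
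$$\Gamma=\frac{2\sigma\omega^T\kappa}{n+1}=\alpha\Gamma_0,\qquad\delta=\frac{\gamma\Gamma}{168m}.$$
The payload is $R(s,a,s')-\lambda(s')\mu(s')$. Apart from the payment at $d$, all unspecified entries are zero.

**Hub.** From $\dagger$, move to each of the switches $g_1,\dots,g_{2n}$ with probability $\alpha/(4n)$, to $d$ with probability $\alpha^2$, and otherwise to $\bot$.

**Memory.** Put $t_j=2i-1$ for $j\in\{2i-1,2i\}$. The two branches of $g_j$ are deterministic paths reaching *probes* $y_j^\pm$ exactly $T-t_j$ steps after $g_j$. Probes lead to $\bot$. Set $\lambda(y_j^\pm)=\zeta^{t_j}$ and $R(g_j,\cdot,g_j^+)=-1$.

**Readers.** Let $L(z)=\ell_0+\sum_j\ell_jz_j$ have coefficients in $[-1,1]$. Its *reader* is a chance state with $R=-\kappa\ell_0$ on all outgoing transitions. It moves:

- to $y_j^\pm$ with probability $\omega(1\pm\ell_j)/(8n)$;
- with probability $(1\mp\ell_j)/(8n)$, to a waiting state that leads to $y_j^\pm$;
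- to $\bot$ with the remaining probability $(1-\omega)/2$.

**Track $A$.** Count time from $A$ at time $0$. Round $i\le n$ occupies times $2i-1$ and $2i$. Its states record $i$ and a fair sign $\xi_i$ drawn on entering the round.

After round $i$, with probability $1/(n+2-i)$, the agent enters an *audit* path. This path reaches the reader of $\xi_iz_{2i-1}-1$ at time $T$. Otherwise the agent enters round $i+1$ or, if $i=n$, a uniformly chosen *test switch* $k\le7m$. The $+$ and $-$ successors of test $k$ are the readers of $L_k$ and $-\iota L_k$. Conditional on avoiding $\dagger$, each of the $n$ audits has probability $1/(n+1)$, as does reaching a test.

**Track $B$.** A deterministic path reaches, at time $T$, the reader of the constant form $2\sigma\tau/(n+1)$.

There are $O(n^2+m)$ states. Since $\kappa\le\sigma$ and $\lambda\le\zeta$, this is a valid payload.

### B.3 Analysis

A reader visited at time $T$ has cost, discounted to that time,
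$$\kappa\ell_0+\frac{\zeta\omega}{8n}\sum_{j,\pm}\zeta^{t_j}\Big[(\nu_T+\nu_{T+1})(y_j^\pm)\pm\ell_j(\nu_T-\nu_{T+1})(y_j^\pm)\Big].\tag{7}$$

**Step 1: the game is rigid.** For a frozen population, (7) equals $C(\mu)+\kappa\ell_0$, where $C(\mu)$ is the same for all readers. At a test, the constant terms are $-2/3$ and $2\iota/3$, so $u=-1$ is uniquely optimal. At $g_j$, the immediate cost $1$ exceeds any difference in later discounted congestion, so $u=1$ is uniquely optimal.

By (3), the frozen cost of $A$ is $\omega^T(C(\mu)-\kappa n/(n+1))$. That of $B$ is at least $\omega^TC(\mu)$. Hence
$$\gamma(\bar W_\mu(B)-\bar W_\mu(A))\le-\gamma\omega^T\kappa/2<-\delta,$$
and Lemma 3(a) applies.

**Step 2: reachable populations.** Every $\nu\in\mathcal N$ has $\nu(\dagger)=\sigma$, $\nu(\top)=0$ and $\nu(g_j)=b$.

Suppose that a set $Y\not\ni\dagger$ is entered from outside only through $\dagger$. Then $\nu_{t+1}(Y)\le\zeta\nu_t(Y)+\sigma\zeta P(Y\mid\dagger)$. By stationarity of $\mu^\star$ and induction, $\nu(Y)\le P(Y\mid\dagger)$ on $\mathcal N$.

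Thus $d$, the tracks, the readers and the waiting states together have mass at most $\alpha^2$. The complement of $\{\dagger,\bot\}$ has mass at most $\alpha$. In particular, $\|\nu-\mu^\star\|_1\le2\alpha$ on $\mathcal N$.

**Step 3: two small errors.** Probe mass arriving from readers or waiting states is at most $\alpha^2$. The player enters at most one probe before reaching $\dagger$. Ignoring this mass changes any cost by at most $\alpha^2$.

From $\dagger$ or $\bot$, the payload is zero and the player leaves $\{\dagger,\bot\}$ with probability at most $\alpha$. Let $\Lambda_0$ be the larger of the Lipschitz constants of $W(\dagger,\cdot)$ and $W(\bot,\cdot)$. The Bellman equation gives $\Lambda_0\le\gamma(\Lambda_0+\alpha/(1-\gamma))$, so $\Lambda_0\le\alpha/(1-\gamma)^2$. Replacing the continuation value at $\dagger$ by the constant $W(\dagger,\mu^\star)$ therefore causes an error of at most $2\alpha^2/(1-\gamma)^2$.

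The combined error is at most $3\alpha^2/(1-\gamma)^2=\Gamma/(336m)$, uniformly over $x$, $\nu\in\mathcal N$ and nature's strategies. We make both simplifications in Steps 4 and 5.

**Step 4: reading the memory.** Let $u_j(t)$ be the population's control at $g_j$ at time $t$. For $h\in\{0,1\}$,
$$\zeta^{t_j}\nu_{T+h}(y_j^\pm)=b\zeta^{T-1}\,\frac{\zeta\pm\sigma u_j(t_j+h)}2.$$
Put $z_j=(u_j(t_j)-u_j(t_j+1))/2$. Then (7) equals $C_0+\kappa L(z)$, where $C_0$ depends on neither the reader nor the controls.

On track $A$, nature chooses $z_{2i-1}$ and $z_{2i}$ during round $i$. At that point it knows $\xi_1,\dots,\xi_i$, but not whether audit $i$ will occur. These coordinates are therefore arbitrary $[-1,1]$-valued functions of $\xi_1,\dots,\xi_i$.

**Step 5: nature's optimum.** Optimize the player's control at each test using (3). The maximal cost of $A$ is
$$\omega^TC_0+\frac{\omega^T\kappa}{n+1}\max_z\ \mathbb E\Big[-\sum_{i=1}^n|z_{2i-1}-\xi_i|+2\sigma F(z)\Big],$$
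where the maximum is over the functions described in Step 4.

Since $2\sigma F$ is $1$-Lipschitz, it is optimal to take $z_{2i-1}=\xi_i$. Expectations and maxima preserve convexity, so backward induction lets us take each even coordinate in $\{\pm1\}$. The maximal cost of $A$ is thus $\omega^TC_0+\Gamma V$. The cost of $B$ is $\omega^TC_0+\Gamma\tau$.

Restoring the errors from Step 3 gives
$$\big|W(B,\nu)-W(A,\nu)-\Gamma(V-\tau)\big|\le\Gamma/(168m).$$
By (6), for every $x$, we have $D\ge\delta$ on $\mathcal N$ in the YES case and $D\le-\delta$ on $\mathcal N$ in the NO case.

**Step 6: the reduction.** Choose $N$ with $2\eta_N\le N^{-c}<\varepsilon_0/2$. By (5), every $N^{-c}$-Nash equilibrium has $x>\frac12$ in the YES case and $x<\frac12$ in the NO case. In the NO case, $x=0$ maximizes $J^\infty$, so $\operatorname{Gap}_N(0)\le2\eta_N$. The MFE is therefore an $N^{-c}$-Nash equilibrium exactly in the NO case.

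Since $\mu^\star(d)=\sigma\zeta\alpha^2$,
$$\varepsilon_0\ge\Big(\frac{\sigma(1-\gamma)}{nm}\Big)^{O(1)}(\gamma\zeta)^{O(n)}.$$
For $\sigma=1-\gamma=1/T$, a polynomially large $N$ suffices. For fixed $\sigma$ and $\gamma$, an $N$ of polynomial bit length suffices. All game data have polynomial bit length. This proves the hardness claims.

**Step 7: polynomial space.** In setting (a), truncating (1) after polynomially many steps gives any prescribed inverse-polynomial accuracy. Its objective is multilinear in $(p^j)$, so the minimum is attained at vertices of the rational polytopes $\mathfrak P(s^j)$.

Evaluate the recursion depth first, enumerating vertex tuples and joint successors, and rounding at each level to polynomially many bits. This uses polynomial space. By (1), $J^N$ is $6/(1-\gamma)^2$-Lipschitz in $x$, so a grid search finds $x$ with gap at most $N^{-c}$. ∎

## C Proof of Theorem 2

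### C.1 The source problem

Consider probabilistic automata with two rational $20\times20$ transition matrices $M_0,M_1$, one initial state and one different accepting state. It is undecidable whether some word is accepted with probability greater than $1/20$ (Hirvensalo, 2007; in this form, Rote, 2024, Theorem 6).

Let $f$ be the indicator of the accepting state minus $1/20$. Add a state $q_0$ that is never entered and moves to the initial state on either letter. Put $f(q_0)=-1$. For a nonempty word $w=i_1\cdots i_k$, write
$$M_w=M_{i_1}\cdots M_{i_k},\qquad\operatorname{val}(w)=\delta_{q_0}M_wf.$$
The existence of $w$ with $\operatorname{val}(w)>0$ is recursively enumerable and undecidable. Its negation is therefore not recursively enumerable.

### C.2 The model

**Memory.** A *gate* is a switch with a sign and a label. There is a gate $(q,\epsilon,i)$ for each automaton state $q$, sign $\epsilon=\pm1$ and label $i\in\{0,1\}$. There is also a *source* gate with sign $+1$ and label $\#$. The hub moves to the source or to $d$ with equal probabilities.

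Each gate $g$ has its own chance successors $g^\pm$. From either one, the agent moves to a gate $(q',\epsilon',i')$ with independently drawn coordinates:

- $q'\sim M_i(q,\cdot)$, or $q'=q_0$ if $g$ is the source;
- $i'$ is uniform on $\{0,1\}$;
- the sign is kept from $g^+$, and is flipped with probability $\zeta$ from $g^-$.

Define the signed vector $\psi(\mu)(q)=\sum_{\epsilon,i}\epsilon\,\mu(q,\epsilon,i)$.

**Tracks.** Each of $A$ and $B$ leads to a pause state of its own track. A pause leads to a uniformly chosen letter state, $0$ or $1$. A letter state leads with equal probabilities to a pause or a test.

Each of these states issues a *command*. A letter state issues its letter. The states $A$ and $B$, the pauses and the tests issue $\#$. We duplicate pauses and tests so that every successor of a commanding state records its predecessor's command.

A *reader* $(\varrho,\varphi)$ is a path of two states leading to $\bot$. Tests of track $A$ are switches, whose $+$ and $-$ successors begin the readers $(1,f)$ and $(-\iota,f)$. Tests of track $B$ are chance states leading to the reader $(-1,-\mathbf 1_{q_0})$.

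There are $3\cdot85$ memory states, 16 track states, 6 reader states and 4 other states, for a total of 281.

**Payload.** A command prescribes the control $\bar u(g)=+1$ at gates with that label, and $\bar u(g)=-1$ at all other gates. At every successor of a commanding state other than $\dagger$, put
$$r_1(\mu)=-\sum_g\mu\big(g^{\bar u(g)}\big),$$
using the recorded command. At the first and second states of a reader, respectively, put
$$r_2(\mu)=-\varrho\,\omega\langle\psi(\mu),\varphi\rangle,\qquad r_2(\mu)=\varrho\big(\langle\psi(\mu),\varphi\rangle+h\big),\qquad h:=\sigma^2\zeta^3.$$
Both functions vanish elsewhere. The payload is $r_1/2+\beta r_2$ with $\beta=\zeta(1-\gamma)/4$, together with $-1$ on each gate transition $g\to g^+$ and the payment at $d$. It is affine in $\mu$ and satisfies the required bounds.

### C.3 Analysis

**Step 1: the game is rigid.** Freeze $\mu$. At each gate, $u=1$ is uniquely optimal. The two $r_2$ terms of a reader have discounted sum $\varrho\omega h$. Hence $u=-1$ is uniquely optimal at tests of $A$, and (3) makes their $r_2$ contribution zero. On $B$ this contribution is negative and independent of $\mu$. The $r_1$ contributions of the two tracks agree. Therefore
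$$\gamma(\bar W_\mu(B)-\bar W_\mu(A))=-\gamma\beta\omega h\sum_{k\ge1}2^{-k}\omega^{2k+2}=:-2\delta.$$
This defines a rational $\delta\in(0,1)$, and Lemma 3(a) applies.

**Step 2: nature may be assumed to obey the commands.** The total masses of gates and of their successors evolve independently of the controls and are stationary at $\mu^\star$. So the total gate mass is a constant $G$ on $\mathcal N$.

Take any strategy of nature, starting from a population in $\mathcal N$. Whenever the player is at a commanding state, replace the population's gate controls $u_t$ by the prescribed controls $\bar u_t$. Keep all other choices unchanged as functions of the player's history. The law of that history does not change.

Let $\nu_t$ and $\bar\nu_t$ be the old and new population flows. Put
$$\Delta_t=\sigma\sum_g\nu_t(g)\,|u_t(g)-\bar u_t(g)|$$
at commanding times, and $\Delta_t=0$ otherwise. Nonexpansiveness gives $\|\nu_t-\bar\nu_t\|_1\le\sum_{k<t}\Delta_k$. The expected discounted sum of $\beta r_2$ thus increases by at most
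$$\tfrac\zeta4\,\mathbb E\sum_t\gamma^{t+1}\Delta_t.\tag{8}$$

After a command at time $t$, the mass on the prescribed successors changes from $(G-\Delta_t)/2$ to $G/2$. The player avoids $\dagger$ with probability $\zeta$ and then receives $r_1/2$. The expected discounted sum of $r_1/2$ therefore decreases by exactly (8). Obeying is at least as good for nature.

**Step 3: the population runs the automaton.** From $g^-$, the expected sign multiplier is $\sigma-\zeta=-\iota$. By (3), a gate transmits its signed mass over two steps with factor $\sigma\zeta^2(1+u)$.

On $\mathcal N$, the source has mass $\sigma\zeta/2$ and each of the labels $0,1$ carries half of $\psi$. Under obedience,
$$\psi(\nu_{t+2})=\begin{cases}h\,\delta_{q_0}&\text{after command }\#\text{ at time }t,\\ \sigma\zeta^2\,\psi(\nu_t)M_i&\text{after command }i\text{ at time }t.\end{cases}$$
Suppose that the player starts a track at time $0$ and generates a word $w$ of length $k\ge1$. It reaches the test at time $2k+1$. Whatever the initial population in $\mathcal N$,
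$$\psi(\nu_{2k+2})=h(\sigma\zeta^2)^k\delta_{q_0}M_w,\qquad\psi(\nu_{2k+3})=h\delta_{q_0}.$$
Every reader has $\varphi(q_0)=-1$, so its second $r_2$ term is zero. On $B$, the first term is also zero, since $q_0$ is never entered. On $A$, the first term is $-\varrho\omega h(\sigma\zeta^2)^k\operatorname{val}(w)$.

**Step 4: conclusion.** Start the player at $\dagger$, $A$ or $B$. Under obedience, every payload is now a function of the player's own history. Hence $W(\dagger,\cdot)$ is constant on $\mathcal N$, and the $r_1$ contributions of the two tracks agree. Optimizing each test of $A$ using (3) gives
$$D(\nu)=\sum_wc_w\,(\operatorname{val}(w))_+$$
for positive summable constants $c_w$ independent of $x$ and $\nu\in\mathcal N$.

If no word has positive value, then $D=0$. Lemma 3(b) with $\delta'=0$ shows that $x=0$ maximizes $J^\infty$. Thus $\operatorname{Gap}_N(0)\le2\eta_N$, which is (i).

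Otherwise $D$ is a positive constant. Lemma 3(b) gives $J^\infty(1)>J^\infty(0)$, and Lemma 1 gives (ii). ∎

## D Proof of Theorem 3

**The model.** Take switches $g_1,\dots,g_n$, each with its own two successors leading to $\bot$. The hub moves to each $g_j$ with probability $1/(2n)$ and to $d$ with probability $\frac12$. The tracks are
$$A\to A_1\to A_2\to\bot,\qquad B\to\bot.$$
Thus $|\mathcal S|=3n+8$.

Put $b=\sigma\zeta/2$. Let $z_j(\mu)$ be the truncation of $n(\mu(g_j^+)-\mu(g_j^-))/(b\sigma)$ to $[-1,1]$. For a hidden vector $\xi\in\{\pm1\}^n\cup\{0\}$, define
$$F_\xi(\mu)=b\sigma\Big(\frac{\langle\xi,z(\mu)\rangle}n-\frac12\Big)_+.$$
This function is $1$-Lipschitz and takes values in $[0,b\sigma/2]$.

The payload is $-\omega F_\xi$ at $A_1$, $F_\xi$ at $A_2$, $-\omega^2b\sigma/4$ at $B$, and $-1$ on each transition $g_j\to g_j^+$. Set $\delta=\gamma\omega^2b\sigma/8$.

**Step 1: the game is rigid.** For a frozen population, the two payloads on track $A$ cancel. Hence $\gamma(\bar W_\mu(B)-\bar W_\mu(A))=-2\delta$. At each $g_j$, the control $u=1$ is uniquely optimal. By Lemma 3(a), the game is rigid, with the same MFE for every $\xi$.

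**Step 2: an equilibrium reveals whether $\xi=0$.** On $\mathcal N$, each $g_j$ has mass $b/n$. Population controls $(u_j)$ therefore produce $z=u$ at the next step.

Nature can use $u=\xi$ while the player is at $A$, and $u=0$ while it is at $A_1$. This minimizes both payloads on every passage. The cost of $A$ is then $\omega^2b\sigma/2$ if $\xi\ne0$, and zero otherwise. Thus $D=2\delta$ or $D=-2\delta$, respectively.

Since $\mu^\star(d)=b$, the number $\varepsilon:=\varepsilon_0/2$ depends only on $\gamma$ and $\sigma$. Choose $C=C(\gamma,\sigma)\ge11$ such that $N\ge Cn$ implies $2\eta_N<\varepsilon$. Take $n=\lfloor N/C\rfloor$, so that $|\mathcal S|\le N$. By (5), every $\varepsilon$-Nash equilibrium has $x>\frac12$ if $\xi\ne0$, and $x<\frac12$ if $\xi=0$.

**Step 3: counting queries.** For fixed $\mu$ and uniform $\xi\in\{\pm1\}^n$, Hoeffding's inequality gives
$$\Pr[F_\xi(\mu)\ne0]\le e^{-n/8}.$$
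Fix the algorithm's random bits and consider its at most $q$ queries when $\xi=0$. With probability at least $1-qe^{-n/8}$, a uniform $\xi$ gives identical answers, and hence the same output. Success probability $2/3$ on all instances therefore requires $qe^{-n/8}\ge1/3$. Since $n=\lfloor N/C\rfloor$, the theorem follows. ∎
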